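# Chain-of-Thought in In-Context Learning at All Depths: A Rigorous Error Law and a Corrected Phase Diagram

Claude

*Autonomous unpublished manuscript*

## Abstract

Longer chain-of-thought (CoT) reasoning can help, stall or hurt. Takanami and Pehlevan described these outcomes in a linear-attention model of in-context regression. Their error formula is derived non-rigorously at fixed depth, and their phase diagram rests on an assumption about a dominant singularity. We prove that their ridgeless formula describes a single trained model of dimension $D$ at all depths simultaneously. Its relative error vanishes up to depth $D^{1/8-o(1)}$, and its exponential rate is accurate at every depth. We then find the large-depth law without the assumption, and the phase diagram changes. The overthinking threshold is the maximum of two critical values, and the new one is the larger whenever the label-noise variance is at least one. With short contexts and many pretraining tasks, the error approaches its limit from below. We also obtain an explicit fixed-depth formula for every ridge parameter.

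## 1 Introduction

CoT lets a trained model trade test-time computation for accuracy, but the gain may level off or reverse. In-context weight prediction for linear regression is a simple setting in which to study this. Each reasoning step is a gradient step, preconditioned by a matrix learned from finitely many tasks.

Takanami and Pehlevan [1] computed the error of this model by the cavity method, sending the dimension to infinity at fixed depth $t$. From their formula they predicted

$$\mathcal E_t-\mathcal E_\infty\sim K t^{-1/2}\Lambda^t,\qquad K>0, \tag{1}$$

with $\Lambda<1$ exactly when the task diversity $\tau$ exceeds an explicit value $\tau_c$. They note that neither step is rigorous. Moreover, a fixed-depth limit cannot tell whether a given trained model converges or diverges when it keeps reasoning.

We address these questions with the following results.

- **All depths.** The ridgeless error formula holds for the realized error of one finite model, with relative accuracy up to polynomial depth and with the correct exponential rate at every depth (Theorem 1).
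- **All ridge parameters.** At fixed depth, one scalar equation replaces the twelve self-consistent equations of [1] (Proposition 2).
- **The phase boundary.** Overthinking occurs exactly when $\tau<\max\{\tau_c,\tau_+\}$, where $\tau_+$ marks a second instability (Theorem 3).
- **The scaling laws.** We give the large-depth law with explicit constants. It confirms the form of (1) for long contexts and in the overthinking regime, and replaces it elsewhere (Section 5).

## 2 Related Works

**Theory of CoT in in-context regression.** The weight-prediction model comes from [3, 4], and [1] is the closest work to ours. Its sequel [2] studies training on teacher trajectories, again sending the dimension to infinity at fixed depth. A statistical form of overthinking, which occurs even for a stable loop, is studied in [5].

**Powers of non-Hermitian random matrices.** The critical $t^{-1/2}$ law was found for Ginibre matrices in [6] and proved for independent entries in [7]. Ladder sums like (3) below were derived diagrammatically in [8]. Our equation $\kappa\psi=1$ is an instance of the Biane–Lehner boundary for $R$-diagonal perturbations [9]; see [10] for outliers in such models. For Ginibre powers, the fixed-power prediction of the mean squared norm fails at depth of order $\sqrt D$; see [11]. The learned matrix studied here has dependent, non-Gaussian entries.

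**Methods.** We use Gaussian conditioning [12, 13], intrinsic freeness [14], and Kane's principle that a Gaussian polynomial is rarely much smaller than its gradient [15, 16]. The coefficient asymptotics follow the smooth-point and transfer methods of [17, 18].

## 3 Model

We use the model of [1].

**Training data.** For $\mu=1,\dots,M$, draw independently $w_\mu\sim\mathcal N(0,I_D)$, a matrix $X_\mu\in\mathbb R^{D\times L}$ with i.i.d. $\mathcal N(0,1/D)$ entries, and $\epsilon_\mu\sim\mathcal N(0,\sigma^2I_L)$. Put $y_\mu=X_\mu^\top w_\mu+\epsilon_\mu$ and $v_\mu=(D/L)X_\mu y_\mu$. Let $W$ and $V$ have columns $w_\mu$ and $v_\mu$.

**Training objective.** The trainable attention block minimizes $M^{-1}\sum_\mu\|w_\mu-Av_\mu\|^2+\frac\lambda2\|A\|_F^2$, so

$$A=WV^\top\big(VV^\top+\tfrac{M\lambda}{2}I\big)^{-1}.$$

**CoT at inference.** Draw a fresh noiseless task $(w,X)$ and set $S=XX^\top$. Starting from $\hat w_0=0$, the layer generates $\hat w_{t+1}=\hat w_t-\frac DLAS(\hat w_t-w)$. The realized error is

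$$\widehat{\mathcal E}_t=\frac{\|w-\hat w_t\|^2}{D}=\frac{\|R^tw\|^2}{D},\qquad R=I-\frac DLAS. \tag{2}$$

**High-dimensional limit.** We let $L/D\to\alpha>0$ and $M/D\to\tau$. Except in Proposition 2, we take $\lambda=0$ and $\tau>1$, which is the setting of the closed form and the scaling law in [1]. Define

$$\gamma=1+\frac{1+\sigma^2}{\alpha},\qquad \eta=\frac1{\alpha\gamma},\qquad \kappa=\frac{\gamma-1}{\tau-1}.$$

## 4 Characterization of CoT dynamics at all depths

Let $\mathrm{MP}_\alpha$ be the limiting spectral law of $S$. It has an atom $(1-\alpha)_+$ at zero and density $\sqrt{(s_+-s)(s-s_-)}/(2\pi s)$, where $s_\pm=(1\pm\sqrt\alpha)^2$. Let $\nu$ be the law of $p=1-\eta s$. Its continuous part lives on $[p_-,p_+]$, where $p_\pm=\eta(\sigma^2\pm2\sqrt\alpha)$. Integrals with a factor $1-p$ in the numerator are taken over the continuous part only. Set

$$H(x,y)=\int\frac{d\nu}{(1-px)(1-py)},\qquad J(x,y)=xy\int\frac{(1-p)^2\,d\nu}{(1-px)(1-py)},$$

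$$U=\frac1{1-\kappa J},\qquad \mathcal E_t=[x^ty^t]\,HU. \tag{3}$$

**Theorem 1.** *Let $\delta=D^{-1/2}\log^2D+|L/D-\alpha|+|M/D-\tau|$, and suppose $\delta\log^4D\to0$. There is $C=C(\alpha,\tau,\sigma^2)$ such that, for large $D$, the following hold with probability at least $1-C/D$.*

*(a) For $1\le t\le\delta^{-1/4}/C$,*
$$\big|\widehat{\mathcal E}_t/\mathcal E_t-1\big|\le Ct^4\delta.$$

*(b) For every $t\ge1$,*
$$\frac1t\big|\log\widehat{\mathcal E}_t-\log\mathcal E_t\big|\le C\delta^{1/4}\log D.$$

*(c) If $\alpha\ne1$ and $\tau>\tau_*$, with $\tau_*$ as in (6), then $\hat w_t$ converges as $t\to\infty$ and*
$$\sup_{t\ge1}\big|\widehat{\mathcal E}_t-\mathcal E_t\big|\le C\delta\log^4D.$$

The proof is in Appendix A. For $L=\lfloor\alpha D\rfloor$ and $M=\lfloor\tau D\rfloor$, the relative error in (a) vanishes when $t=o(D^{1/8}/\sqrt{\log D})$. Parts (b) and (c) allow $t\to\infty$ at fixed $D$.

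The sequence (3) is the one predicted in [1]. Since $(1-p)\,d\nu$ is a semicircle of mass $\eta\alpha$, the function $\xi(z)=\int\frac{1-p}{z-p}\,d\nu$ satisfies

$$z=\eta(\sigma^2+\xi+\alpha/\xi),\qquad |\xi|<\sqrt\alpha. \tag{4}$$

With $\xi_1=\xi(1/x)$ and $\xi_2=\xi(1/y)$, partial fractions give

$$(1-x)(1-y)HU=\frac{\alpha(1-\xi_1)(1-\xi_2)}{\alpha-\xi_1\xi_2[1+\kappa(\alpha+1-\xi_1-\xi_2)]}.$$

This is the function $F$ of [1, Result 1], with $g=1-\xi$.

At fixed depth we can also treat ridge regularization. Let $\varpi$ be the law of $s/\tau$ for $s\sim\mathrm{MP}_\tau$, and put

$$a(s)=\frac{s}{\gamma s+\lambda/2},\qquad b(s)=\frac{(\gamma-1)s}{\tau(\gamma s+\lambda/2)^2}.$$

**Proposition 2.** *Let $\lambda>0$ and $\tau>0$, or $\lambda=0$ and $\tau>1$. Define power series in $u$ by $\omega=u(\alpha-1+m)$ and $m=\int(1-\omega a)^{-1}d\varpi$. Let $\omega',m'$ be the same series in $v$, and set*

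$$\langle f\rangle=\int\frac{f\,d\varpi}{(1-\omega a)(1-\omega'a)},\qquad F(u,v)=\frac{\alpha\langle1\rangle}{(\alpha-1+m+m')(1-\omega\omega'\langle b\rangle)-\langle1\rangle}.$$

*For each fixed $t$, in probability and in mean,*

$$\widehat{\mathcal E}_t\to\sum_{i,j=0}^t\binom ti\binom tj(-\alpha)^{-i-j}\,[u^iv^j]F.$$

The proof is in Appendix B.

## 5 Phase transitions of the test-time scaling law

Stability is governed by $\psi(z)=\int(1-p)^2|z-p|^{-2}d\nu$. For real $z\notin[p_-,p_+]$, equation (4) gives

$$\psi(z)=\xi+(z-1)\frac{d\xi}{dz}=\frac{\xi^2(\alpha+1-2\xi)}{\alpha-\xi^2}. \tag{5}$$

This function is monotone on each side of $[p_-,p_+]$ and vanishes at infinity. It diverges at both edges, except that it tends to $1$ at $p_+=1$ when $\alpha=1$.

Let $z_-<p_-$ and $z_+>p_+$ solve $\kappa\psi(z)=1$, which is a cubic equation in $\xi$. If $\alpha=1$ and $\kappa\le1$, set $z_+=1$. Define

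$$\rho=\max\{z_+,-z_-\},\qquad \mathcal Z=\{z\in\{z_-,z_+\}:|z|=\rho\}.$$

Either root can cross the unit circle, so there are two thresholds:

$$\tau_c=1+\frac{1+\sigma^2}{\alpha}\psi(-1),\qquad \tau_+=1+\frac{1+\sigma^2}{\max\{1,\alpha\}},\qquad \tau_*=\max\{\tau_c,\tau_+\}. \tag{6}$$

By (4) and (5), the first is the threshold of [1]:

$$\tau_c=1+\frac{(1+\sigma^2)(\alpha+1+2\sigma^2-\sqrt\Delta)(2\alpha+2+2\sigma^2-\sqrt\Delta)}{2\alpha\sqrt\Delta},$$

where $\Delta=(\alpha+1+2\sigma^2)^2-4\alpha$, and $\tau_c=\infty$ if $\Delta=0$. The prefactor in the next theorem is

$$K=\sum_{z\in\mathcal Z}\frac{\rho\,I_2(z)}{2\kappa\sqrt{\pi I_3(z)I_4(z)}},$$

$$I_2=\int\frac{d\nu}{(z-p)^2},\qquad I_3=\int\frac{(1-p)^2d\nu}{(z-p)^3},\qquad I_4=\int\frac{p(1-p)^2d\nu}{(z-p)^4}.$$

**Theorem 3.** *We have $\rho>1$ if and only if $\tau<\tau_*$. For $\alpha\neq1$, we have $\rho<1$ if and only if $\tau>\tau_*$. As $t\to\infty$, the following hold, with $0<K<\infty$ in (i) and (ii).*

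*(i) If $\alpha>1$ or $\tau<\tau_*$, then $\mathcal E_t\sim Kt^{-1/2}\rho^{2t}$.*

*(ii) If $\alpha<1$, $\tau\ge\tau_c$ and $\tau>\tau_+$, then*

$$\mathcal E_t=\frac{1-\alpha}{1-\kappa\alpha}+(K+o(1))\,t^{-1/2}\rho^{2t}-2(1-\alpha)\int\frac{p^t}{1-p}\,d\nu_*(p).$$

*Here $p_*=\eta(\sigma^2+\alpha\kappa+1/\kappa)$ and*

$$d\nu_*=\frac{\sqrt{(p_+-p)(p-p_-)}}{2\pi(p_*-p)}\mathbf 1_{[p_-,p_+]}\,dp+\eta(\alpha\kappa-1/\kappa)_+\,\delta_{p_*}.$$

*(iii) If $\alpha<1$ and $\tau=\tau_+\ge\tau_c$, then $\mathcal E_t\sim\eta(1-\alpha)^2\,t$.*

*(iv) If $\alpha=1$ and $\tau>\tau_*$, then $\mathcal E_t\sim(1-\kappa)^{-1}(2\pi\eta t)^{-1/2}$.*

The proof is in Appendix C. The four cases cover every $(\alpha,\tau)$ with $\tau>1$ except the point $(1,\tau_*)$.

### 5.1 Exponential and polynomial regimes

For $\alpha>1$, the form of (1) is correct with $\Lambda=\rho^2$. When also $\tau>\tau_*$, Theorem 1(b) shows that the finite model recovers $w$ exponentially fast with high probability. On the half-line $\alpha=1$, $\tau>\tau_*$, the decay of $\mathcal E_t$ is only polynomial, whereas (1) predicts exponential decay.

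### 5.2 Overthinking regime

For $\tau<\tau_*$, the finite model diverges exponentially with high probability. The derivation in [1] places the crossing at $z=-1$, which corresponds to oscillating overshoot. The crossing at $z=+1$ is a non-oscillating instability, and it sets the boundary when labels are noisy. With $\bar\alpha=\max\{1,\alpha\}$,

$$\tau_+>\tau_c\iff\sigma^2>\tfrac38\big(\sqrt{\bar\alpha^2+8\alpha}-\bar\alpha\big)-\tfrac12\min\{1,\alpha\}. \tag{7}$$

The right side is less than $1$ for every $\alpha$. For example, $\alpha=2$ and $\sigma^2=3/4$ give $\tau_c=3/2$ and $\tau_*=15/8$. Between these values (1) predicts exponential convergence, but the error diverges exponentially.

The optimal-depth law of [1, Result 3] holds for long contexts once the threshold is corrected.

**Corollary 4.** *Let $\alpha>1$ and $\tau_c\ne\tau_+$. Put $z_*=1$ if $\tau_+>\tau_c$ and $z_*=-1$ otherwise. As $\tau\uparrow\tau_*$, any minimizer $t^*$ of $\mathcal E_t$ satisfies*

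$$t^*\sim\frac{(1+\sigma^2)\,|I_3(z_*)|}{2\alpha\,(\tau_*-\tau)},\qquad \mathcal E_{t^*}\sim K\sqrt{e/t^*}.$$

Appendix D proves (7) and the corollary. For $\alpha<1$ the minimal error cannot vanish, since $\mathcal E_t\ge1-\alpha$.

### 5.3 Saturation regime

The limit $\mathcal E_\infty$ in (ii) agrees with [1], but the last term is absent from (1). It represents the correlation between the persistent and transient parts of the error.

For large $\tau$ this term dominates. As $\tau\to\infty$ we have $\rho\to p_+<1$, so eventually $\rho^2<p_+$ and $\kappa\sqrt\alpha<1$. Then $\nu_*$ has no atom and has square-root edges, with $p_+\ge|p_-|$ and a larger weight at $p_+$. Hence, for every $\alpha<1$, every $\sigma^2\ge0$ and all large $\tau$,

$$\mathcal E_\infty-\mathcal E_t\asymp t^{-3/2}p_+^t.$$

The error drops below its limit and then returns to it, so the optimal depth is finite even though the iteration is stable.

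## 6 Conclusion

The asymptotic error formula for CoT in linear attention governs a finite trained model at every depth. Its phase diagram has two instabilities, and label noise decides which of them marks the onset of overthinking.

**Limitations.** Theorems 1 and 3 require isotropic Gaussian data, $\lambda=0$ and $\tau>1$. We do not claim that the exponent $1/8$ is optimal. At $(\alpha,\tau)=(1,\tau_*)$ Theorem 1 applies, but for $\mathcal E_t$ itself we prove only the bounds (9).

# Appendix

## A Proof of Theorem 1

We couple $R$ to a Gaussian model and solve that model by a matrix comparison argument. A resolvent bound transfers the solution back to $R$. A bound on transient growth then extends it to all depths.

### A.1 Preliminaries

Constants $c,C>0$ depend only on $(\alpha,\tau,\sigma^2)$, and $D$ is large. An event holds *with overwhelming probability* (w.o.p.) if its probability is $1-O(D^{-k})$ for every $k$. Throughout, $n\ge1$ is an integer with $n^4\delta\le c_0$, where $c_0$ is a small constant. A union bound covers all such $n$ at once.

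Write $P=I-\eta S$, and let $\|f\|$ be the $L^2(\nu)$ norm of a polynomial $f$. Put $\bar\rho=\rho$ for $\alpha>1$ and $\bar\rho=\max\{\rho,1\}$ for $\alpha\le1$. Appendix C proves, independently of this appendix, that

$$\kappa\psi(re^{i\theta})\le(\rho/r)(1-c\sin^2\theta)\qquad(r\ge\rho), \tag{8}$$

$$c\,t^{-1/2}\le\mathcal E_t\,\bar\rho^{-2t}\le Ct^3\qquad(t\ge1). \tag{9}$$

We use five known facts.

- **(F1)** [19] For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix are within $\sqrt b+s$ of $\sqrt a$ with probability at least $1-2e^{-s^2/2}$.
- **(F2)** [20, Theorem 3.2.11] Let $G$ be a $D\times M$ standard Gaussian matrix, $M\ge D$, and let $O$ be a fixed $D\times k$ isometry. Then $(O^\top(GG^\top)^{-1}O)^{-1}$ is standard Wishart with $M-D+k$ degrees of freedom.
- **(F3)** [21] Any fixed unit vector is the first vector of an orthonormal basis in which $DS=NN^\top$, with $N$ lower bidiagonal. The diagonal entries of $N$ have laws $\chi_L,\chi_{L-1},\dots$ and the subdiagonal entries have laws $\chi_{D-1},\chi_{D-2},\dots$.
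- **(F4)** [14, Theorem 2.1] Let $\mathsf X=A_0+\sum_ig_iA_i$, with Hermitian $d\times d$ coefficients and independent standard Gaussians $g_i$. Obtain $\mathsf X_{\rm free}$ by replacing the $g_i$ with free semicirculars. Put $\varsigma^2=\|\sum_{i\ge1}A_i^2\|$ and $v^2=\sup_{\|N\|_F\le1}\sum_{i\ge1}|\operatorname{Tr}A_iN|^2$. With probability at least $1-e^{-s^2}$, each eigenvalue of $\mathsf X$ is within $C(\sqrt{v\varsigma}\log^{3/4}d+vs)$ of the spectrum of $\mathsf X_{\rm free}$.
- **(F5)** [15] A nonzero polynomial $q$ of degree $d$ in standard Gaussians satisfies $\mathbb P(|q|\le s\|q\|_{L^2})\le Cd\,s^{1/d}$. For complex $q$, apply this to its real or imaginary part.

### A.2 Gaussian coupling

**Lemma 5.** *For any $\tau>0$, one can construct independent $D\times M$ standard Gaussian matrices $G,Z$, independent of the test task, such that w.o.p.*

$$\|V-\sqrt\gamma\,G\|+\big\|W-\gamma^{-1/2}(G+\sqrt{\gamma-1}\,Z)\big\|\le C\delta\sqrt D.$$

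*Proof.* Let $N_\mu=[w_\mu,v_\mu]$ and $\Xi=\begin{pmatrix}1&1\\1&\gamma\end{pmatrix}$. Drop the index $\mu$, and put $\bar w=w/\|w\|$ and $u=X^\top\bar w$. Then

$$y=\|w\|u+\epsilon,\qquad Xy=(u^\top y)\,\bar w+D^{-1/2}\|y\|\,g,$$

where $g$ is standard Gaussian in $w^\perp$ given $(w,u,\epsilon)$. Gaussian and chi-square tail bounds give $\|N_\mu^\top N_\mu/D-\Xi\|\le C\delta$ for all $\mu$, w.o.p.

By rotation invariance, $N_\mu=O_\mu(N_\mu^\top N_\mu)^{1/2}$ with $O_\mu$ a uniform two-frame. Draw independent Wishart matrices $\Xi_\mu$ with $D$ degrees of freedom and covariance $\Xi$. Then $[w'_\mu,v'_\mu]=O_\mu\Xi_\mu^{1/2}$ has i.i.d. $\mathcal N(0,\Xi)$ rows. Define $G,Z$ by $V'=\sqrt\gamma\,G$ and $W'=\gamma^{-1/2}(G+\sqrt{\gamma-1}\,Z)$.

W.o.p., $N_\mu=[w'_\mu,v'_\mu](I_2+O(\delta))$ for all $\mu$. Thus $W-W'$ and $V-V'$ both have the form $W'D_1+V'D_2$ with diagonal $D_i$ of norm $O(\delta)$. Now apply (F1). ∎

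For $\tau>1$, (F1) gives $s_{\min}(G)\ge c\sqrt D$. With $G^+=G^\top(GG^\top)^{-1}$, the lemma yields, w.o.p.,

$$R=R_0-E(I-P),\quad \|E\|\le C\delta,\quad R_0=P-ZB,\quad B=\sqrt{\gamma-1}\,G^+(I-P). \tag{10}$$

### A.3 Polynomials of the test covariance

**Lemma 6.** *Suppose $k^2\delta\le1$. W.o.p., every real polynomial $f$ of degree at most $k$ satisfies*

$$\|f(P)\|^2\le Ck^3\|f\|^2,\qquad D^{-1}\operatorname{Tr}f(P)^2=(1\pm Ck^2\delta)\|f\|^2.$$

*Proof.* Regard $f$ as a polynomial in $s$, and put $\tilde s=(s-1-\alpha)/(2\sqrt\alpha)$. Let $\mathrm{Ch}_j$ be the Chebyshev polynomials of the second kind. The law $\mathrm{MP}_\alpha$ dominates a constant multiple of the semicircle law in $\tilde s$. Hence $f=\sum_ja_j\mathrm{Ch}_j(\tilde s)$ with $\sum a_j^2\le C\|f\|^2$.

By (F1), the eigenvalues of $S$ satisfy $|\tilde s|\le1+C\delta$, except for the zero eigenvalues when $\alpha<1$. On that interval $|\mathrm{Ch}_j|\le C(j+1)$ for $j\le k$. For $\alpha<1$ we also have $(1-\alpha)f|_{s=0}^2\le\|f\|^2$. This proves the first bound.

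For the second, take first $\alpha\ge1$. The orthonormal polynomials $\phi_j$ of $\mathrm{MP}_\alpha$ have a Jacobi matrix with diagonal $\alpha,\alpha+1,\alpha+1,\dots$ and off-diagonal $\sqrt\alpha$. Fix a coordinate vector $q_0$ and let $q_0,q_1,\dots$ be the basis in (F3). W.o.p., the first $k+1$ rows of $S$ in this basis agree with the Jacobi matrix up to $O(\delta)$. Therefore $d_j=\phi_j(S)q_0-q_j$ obeys

$$d_{j+1}=2\tilde Sd_j-d_{j-1}+r_j,\qquad d_{-1}=d_0=0,$$

where the matrix with columns $r_j$ is tridiagonal in this basis and has norm $O(\delta)$. The solution is $d_j=\sum_{i<j}\mathrm{Ch}_i(\tilde S)\,r_{j-1-i}$. Consequently

$$\Big\|\sum_{j\le k}a_jd_j\Big\|\le\sum_{i<k}C(i+1)\delta\|a\|\le Ck^2\delta\|a\|.$$

So $\|f(P)q_0\|=(1\pm Ck^2\delta)\|f\|$. Square this and average over the coordinate vectors.

For $\alpha<1$, apply the same argument to $\alpha^{-1}X^\top X$, whose limiting law is $\mathrm{MP}_{1/\alpha}$. Then add the zero eigenvalues, whose fraction is $(1-\alpha)(1+O(\delta))$. ∎

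**Lemma 7.** *Let $g_0,\dots,g_n\in\mathbb R^D$ be independent standard Gaussian vectors, independent of $(S,G)$, and put $\varepsilon=Cn^3\delta$. W.o.p., simultaneously for all real polynomials $f_j$ of degree at most $n$, the vector $x=\sum_jf_j(P)g_j$ satisfies*

$$\frac{\|x\|^2}{D}=(1\pm\varepsilon)\sum_j\|f_j\|^2,\qquad \|G^+x\|^2=\frac{1\pm\varepsilon}{\tau-1}\sum_j\|f_j\|^2.$$

*Proof.* Condition on $S$ and fix $(f_j)$ with $\sum_j\|f_j\|^2=1$. In an eigenbasis of $S$, the coordinates of $x$ are independent Gaussians. By Lemma 6 their variances are at most $Cn^3$ and have average $1+O(n^2\delta)$.

By Bernstein's inequality, $\|x\|^2/D$ deviates from its mean by more than $n^3\delta$ with probability at most $2\exp(-cn^3\log^4D)$. A union bound over a $1/4$-net of size $9^{(n+1)^2}$ proves the first claim.

The vectors $x$ fill a subspace of dimension at most $(n+1)^2$ that is independent of $G$. On this subspace, (F2) and (F1) give $\|G^+x\|^2=(1+O(n\delta))\|x\|^2/((\tau-1)D)$. ∎

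### A.4 Dynamics of the Gaussian model

Write $e_t^0=R_0^tw$ and $U_{s,t}=[x^sy^t]U$.

**Lemma 8.** *W.o.p., for $t\le n-1$ and $s\le n-2$,*

$$\|e_t^0\|^2/D=(1\pm Cn^4\delta)\,\mathcal E_t,\qquad \|(I-P)e_s^0\|^2/D\le C\,U_{s+1,s+1}.$$

*Proof.* Put $u_t=-Be_t^0$, $h_0=w$ and $h_{t+1}=Zu_t$. Then $e_t^0=\sum_{s\le t}P^{t-s}h_s$.

Gram–Schmidt gives orthonormal vectors $q_1,q_2,\dots$ with $u_t\in\operatorname{span}(q_1,\dots,q_{t+1})$; in case of linear dependence, choose the next vector by a fixed rule. Set $g_0=w$ and $g_j=Zq_j$. Each $q_j$ is a function of $(S,G,g_0,\dots,g_{j-1})$ and is orthogonal to its predecessors. Hence the $g_j$ are independent standard Gaussians, independent of $(S,G)$.

For $0\le s<n$ write $h_s=\sum_j\ell_{sj}g_j$, and let $\Gamma=\ell\ell^\top$. Then $\Gamma_{0,0}=1$, $\Gamma_{0,s+1}=0$ and $\Gamma_{s+1,t+1}=u_s^\top u_t$. Let $T_p$ be the $n\times n$ lower triangular matrix with entries $p^{t-s}$, and let $\Sigma$ be the down-shift. Define

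$$\mathsf H(\Gamma)=\int T_p\Gamma T_p^\top d\nu,\qquad \mathsf J(\Gamma)=\int(1-p)^2\,\Sigma T_p\Gamma T_p^\top\Sigma^\top d\nu.$$

For $a\in\mathbb R^n$ we have $\sum_ta_te_t^0=\sum_jf_j(P)g_j$, where $(f_j(p))_j=a^\top T_p\ell$. These polynomials are random, but Lemma 7 holds for all polynomials at once. Applying it to $f_j$ and to $(1-p)f_j$ gives, in the positive semidefinite order,

$$\big(e_s^{0\top}e_t^0/D\big)_{s,t}=(1\pm\varepsilon)\mathsf H(\Gamma),\qquad \Gamma-\Gamma_0=(1\pm\varepsilon)\,\kappa\,\mathsf J(\Gamma),$$

where $\Gamma_0=\operatorname{diag}(1,0,\dots,0)$. Both maps preserve this order, and $\mathsf J^n=0$. Iterating the second relation gives

$$\Gamma=(1\pm Cn\varepsilon)\sum_{k<n}\kappa^k\mathsf J^k(\Gamma_0).$$

Identify a matrix $\Gamma$ with the truncated series $\sum\Gamma_{s,t}x^sy^t$. Then $\mathsf H$ and $\mathsf J$ act as multiplication by $H$ and $J$, and the first claim follows from (3). The second follows from $\|(I-P)e_s^0\|^2/D\le(1+\varepsilon)\mathsf J(\Gamma)_{s+1,s+1}$ and $\kappa JU=U-1$. ∎

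### A.5 A resolvent bound

**Lemma 9.** *W.o.p., $\|R^t\|\le Cn^3\bar\rho^{\,t}(1+1/n)^t$ for all $t\ge0$. If $\rho<r<1$ with $r$ fixed, then w.o.p. $\|(I-P)R^t\|\le C_r\,r^t$ for all $t\ge0$.*

*Proof.* Let $|z|\ge\bar\rho(1+1/n)$. Put $Q=(I-P)(z-P)^{-1}$ and $Y=\sqrt{\gamma-1}\,G^+Q$. By (10),

$$z-R=(I+ZY+EQ)(z-P). \tag{11}$$

The spectrum of $P$ is within $C\delta$ of $\operatorname{supp}\nu$. This support lies in $[-\bar\rho,\bar\rho]$ and can meet the circle of radius $\bar\rho$ only at $p=1$. Hence $\|(z-P)^{-1}\|\le Cn$, $\|Q\|\le C$ and $\|Y\|\le C/\sqrt D$.

*The Frobenius norm of $Y$.* Applying (F2) to each eigenvector of $S$ gives $\|Y\|_F^2=(1+O(\delta))\,\kappa D^{-1}\operatorname{Tr}Q^*Q$. Take $k=\lceil3n\log(100n)\rceil$. The polynomial

$$\frac{1-p}{z-p}\big(1-(p/z)^k\big)$$

approximates $(1-p)/(z-p)$ with relative error at most $1/(100n)$, both on $\operatorname{supp}\nu$ and on the spectrum of $P$. Apply Lemma 6 to its real and imaginary parts. For small $c_0$, this and (8) give

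$$\|Y\|_F^2\le\Big(1+\frac1{5n}\Big)\kappa\psi(z)\le1-\frac{2}{5n}.$$

*The free model.* Condition on $(S,G)$. Realize the free version of $Z$ as $\mathsf L+\mathsf L'$, where $\mathsf L=(l_{i\mu})$, $\mathsf L'=(l_{i\mu}^*)$, and the $l_{i\mu}$ are Fock-space creation operators. The relations $l_{i\mu}^*l_{j\mu'}=\delta_{ij}\delta_{\mu\mu'}$ give

$$\|\mathsf L\|=\sqrt D,\qquad \|Y\mathsf L\|=\|\mathsf L'Y\|=\|Y\|_F,\qquad \mathsf L'Y\mathsf L=Y^\top.$$

Therefore

$$I+(\mathsf L+\mathsf L')Y=(I+\mathsf L'Y)(I+\mathsf LY)-Y^\top Y.$$

Both factors have inverses of norm at most $Cn$. For the second, use $(I+\mathsf LY)^{-1}=I-\mathsf L(I+Y\mathsf L)^{-1}Y$. Since $\|Y^\top Y\|\le C/D$, the left side has an inverse of norm at most $Cn^2$.

*Transfer to $R$.* Apply (F4) with $s=\log D$ to the Hermitian dilation of $I+ZY$. Here $\varsigma^2=\max\{\|Y\|_F^2,D\|Y\|^2\}\le C$ and $v\le\sqrt2\|Y\|$. We obtain, w.o.p.,

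$$s_{\min}(I+ZY+EQ)\ge cn^{-2}-C\sqrt\delta\ge cn^{-2}/2.$$

This matrix is $Cn$-Lipschitz in $z$ and is within $1/2$ of $I$ for $|z|\ge C$. A $D^{-1}$-net therefore extends the bound to all $|z|\ge\bar\rho(1+1/n)$. By (11), $\|(z-R)^{-1}\|\le Cn^3$ there, and Cauchy's formula proves the first claim.

For the second claim, note that $\alpha\ne1$ and $r>p_+$. The matrix $Q(z)$ vanishes on $\ker S$ and is bounded and holomorphic on $|z|\ge r$. Uniform polynomial approximation, Lemma 6 and (8) give $\|Y\|_F^2\le\rho/r+o(1)$ there. The argument above, with $n$ constant, bounds the holomorphic function $(I-P)(z-R)^{-1}=Q(I+ZY+EQ)^{-1}$ on $|z|\ge r$. Apply Cauchy's formula again. ∎

### A.6 Transient growth is at most polynomial

Let $\hat\rho$ be the spectral radius of $R$.

**Lemma 10.** *With probability at least $1-C/D$, we have $\|R^t\|\le CD^{65}(\hat\rho+2/D)^t$ for all $t\ge0$.*

*Proof.* Let $\mathcal G$ be the event that $\|R\|\le C$, $\|W\|\le C\sqrt D$, and, for all $\mu$,

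$$\|X_\mu\|\le C,\qquad \|y_\mu\|\ge c\sqrt D,\qquad w_\mu^\top X_\mu y_\mu>0.$$

It holds w.o.p. Put $\zeta=z-1$, $N=\frac DLV^+S$ and $\mathcal R=(z-R)^{-1}=(\zeta+WN)^{-1}$. Define

$$q=\det(z-R)\det(VV^\top)=\det\sum_\mu\Big(\zeta v_\mu+\frac DLSw_\mu\Big)v_\mu^\top.$$

Task $\mu$ enters through a rank-one term, and $v_\mu$ is cubic in the standard Gaussian variables $(w_\mu,\sqrt DX_\mu)$. So $q$ has degree at most six in these variables. For almost every $z$ it is almost surely nonzero.

Let $\nabla_\mu$ be the gradient in these variables, and condition on all the others. The Hermite expansion gives $\mathbb E\|\nabla_\mu q\|^2\le6\,\mathbb E|q|^2$. By (F5) and Cauchy–Schwarz,

$$\mathbb E\big(\|\nabla_\mu q\|/|q|\big)^{1/13}\le C. \tag{12}$$

Next we move $w_\mu$ while keeping $v_\mu$ fixed. Dropping the index, take a unit vector $h$ and set

$$\dot w=h,\qquad \dot X=\frac{ky^\top}{\|y\|^2},\qquad k=-\Big(I+\frac{Xyw^\top}{\|y\|^2}\Big)^{-1}XX^\top h.$$

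Then $\frac LD\dot v=\dot Xy+X\dot X^\top w+XX^\top h=0$. On $\mathcal G$, the Sherman–Morrison formula gives $\|k\|\le C$, so $(\dot w,\sqrt D\dot X)$ has Euclidean norm at most $C$.

The logarithmic derivative of $q$ in this direction is $(N\mathcal Rh)_\mu$. Hence row $\mu$ of $N\mathcal R$ has norm at most $C\|\nabla_\mu q\|/|q|$. Combining this with $\zeta\mathcal R=I-WN\mathcal R$ and (12) gives

$$\mathbb E\,\mathbf 1_{\mathcal G}\int_{|z|\le C+1}\|\mathcal R(z)\|^{1/13}\,d^2z\le CD^2.$$

By Markov's inequality, the integral is at most $D^3$ with probability at least $1-C/D$.

The function $\|\mathcal R\|^{1/13}$ is subharmonic off the spectrum, because $\log\|\mathcal R\|$ is. The mean-value inequality on discs of radius $1/D$ gives $\|\mathcal R(z)\|^{1/13}\le D^5$ on the circle $|z|=\hat\rho+2/D$. Cauchy's formula finishes the proof. ∎

### A.7 Completion of the proof

**(a)** Take $n=t+1$ and $r=\bar\rho(1+1/n)$. The coefficients $U_{s,s}$ are nonnegative, and (8) gives

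$$\sum_sU_{s,s}\,r^{-2s}=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\theta}{1-\kappa\psi(re^{i\theta})}\le C\sqrt n.$$

By (10), $R^tw-e_t^0=-\sum_{s<t}R^{t-1-s}E(I-P)e_s^0$. Lemmas 8 and 9, Cauchy–Schwarz and (9) now give

$$\frac{\|R^tw-e_t^0\|}{\sqrt D}\le C\delta n^3\bar\rho^{\,t}\sum_{s\le t}\bar\rho^{-s}\sqrt{U_{s,s}}\le C\delta n^{15/4}\bar\rho^{\,t}\le C\delta n^4\sqrt{\mathcal E_t}.$$

Together with Lemma 8, this proves (a).

**(b)** Take the largest admissible $n$, so that $n\asymp\delta^{-1/4}\gg\log D$. For small $c_0$, the bound just proved is at most $1/2$ for all $t<n$. It implies (b) in that range.

With (9), it also gives $\|R^{n-1}\|\ge cn^{-1/4}\bar\rho^{\,n-1}$. Lemma 10 then forces $\hat\rho\ge\bar\rho\exp(-C\log D/n)$.

Let $l$ be a unit left eigenvector of $R$ for an eigenvalue of modulus $\hat\rho$. Since $w$ is independent of $R$, we have $|l^*w|\ge1/D$ with probability at least $1-C/D$. On this event $\|R^tw\|\ge\hat\rho^{\,t}/D$ for all $t$. With Lemma 9 we get

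$$D^{-3}e^{-Ct\log D/n}\le\widehat{\mathcal E}_t\,\bar\rho^{-2t}\le Cn^6e^{2t/n}.$$

Comparison with (9) proves (b) for $t\ge n$.

**(c)** Here $\rho<1$. By Lemma 9, $\|\hat w_{t+1}-\hat w_t\|\le Cr^t\sqrt D$ for some fixed $r<1$. So $\hat w_t$ converges, and $|\widehat{\mathcal E}_t-\widehat{\mathcal E}_T|\le Cr^T$ for $t\ge T$. By Theorem 3, $\mathcal E_t$ also converges exponentially fast. Apply (a) up to $T=\lceil C\log D\rceil$. ∎

## B Proof of Proposition 2

Write $\operatorname{tr}=D^{-1}\operatorname{Tr}$. Limits are in probability until the last step.

**The learned matrix.** By Lemma 5, $A$ is within $o(1)$ in norm of a matrix distributed as $a(\Omega)+D^{-1/2}Z'b(\Omega)^{1/2}$. Here $\Omega=GG^\top/M$, and $Z'$ is an independent $D\times D$ standard Gaussian matrix.

In Wick's formula, only noncrossing pairings of $Z'$ with $Z'^\top$ survive in the limit. In $\operatorname{tr}A^i(A^\top)^j$ every $Z'$ precedes every $Z'^\top$, so only the nested pairing remains. For small $\omega,\omega'$, summing over its length gives $\operatorname{tr}(I-\omega A)^{-1}\to m$ and

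$$\operatorname{tr}(I-\omega A)^{-1}(I-\omega'A^\top)^{-1}\to F_A:=\frac{\langle1\rangle}{1-\omega\omega'\langle b\rangle}.$$

**The test covariance.** Condition on $A$. For small $u,v$, the matrices $\mathcal R=(I-uAS)^{-1}$ and $\mathcal R'=(I-vSA^\top)^{-1}$ are bounded w.o.p. So are their versions with one column of $X$ removed.

Let $N$ be any bounded matrix independent of $X$. Expand $S=\sum_lx_lx_l^\top$, remove $x_l$ by the Sherman–Morrison formula, and replace the quadratic forms in $x_l$ by traces, with errors $O(D^{-1/2}\log D)$. This gives

$$\operatorname{tr}N\mathcal R=\operatorname{tr}N+\hat\omega\operatorname{tr}NA\mathcal R+o(1),\qquad \hat\omega=\frac{\alpha u}{1-u\operatorname{tr}\mathcal RA}.$$

Iterating yields $\operatorname{tr}N\mathcal R=\operatorname{tr}N(I-\hat\omega A)^{-1}+o(1)$. Taking $N=A$ shows that $\hat\omega$ solves the equation for $\omega$ up to $o(1)$. That equation is a contraction for small $u$, so $\hat\omega\to\omega$.

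Removing $x_l$ from both resolvents gives, in the same way,

$$u\operatorname{tr}NS\mathcal R\mathcal R'=\omega\operatorname{tr}N\mathcal R\mathcal R'+\frac{\omega\omega'}{\alpha}\operatorname{tr}(\mathcal R\mathcal R')\operatorname{tr}(NA^\top\mathcal R')+o(1).$$

Take $N=(I-\omega A)^{-1}A$ and use $uAS\mathcal R=\mathcal R-I$. Then $\hat F=\operatorname{tr}\mathcal R\mathcal R'$ satisfies

$$\hat F=F_A+\frac{\hat F}{\alpha}(F_A-m-m'+1)+o(1),$$

so $\hat F\to F$. These functions are bounded and holomorphic near the origin, so their Taylor coefficients converge. Expanding (2) binomially and using concentration in $w$ proves convergence in probability.

**Convergence in mean.** W.o.p. $\widehat{\mathcal E}_t\le C_t$, so it suffices that each fixed moment of $\|A\|$ grows at most polynomially in $D$. This is immediate for $\lambda>0$.

For $\lambda=0$, rotation invariance lets us write $v_\mu=\|v_\mu\|\tilde g_\mu/\|\tilde g_\mu\|$ for a standard Gaussian matrix $\tilde G$. Hence $s_{\min}(V)\ge s_{\min}(\tilde G)\min_\mu\|v_\mu\|/\|\tilde g_\mu\|$. By (F2), $s_{\min}(\tilde G)^{-2}$ is at most a sum of $D$ inverse $\chi^2_{M-D+1}$ variables. By the decomposition in Lemma 5, $L\|v_\mu\|$ is at least a product of chi variables with $D$, $L$ and $D-1$ degrees of freedom. These bounds give the required moments. ∎

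## C Proof of Theorem 3

### C.1 Location of the singularities

By monotonicity, $z_+>1$ exactly when $\kappa\psi(1)>1$, and $\psi(1)=\min\{1,\alpha\}$. Likewise $z_-<-1$ exactly when $\kappa\psi(-1)>1$. For $\alpha\ne1$ the same holds with all inequalities reversed. This proves the two statements about $\rho$.

Now write

$$\kappa\psi(\rho e^{i\theta})=h(\cos\theta),\qquad h(u)=\kappa\int\frac{(1-p)^2\,d\nu}{\rho^2-2\rho pu+p^2}.$$

We have $h(\pm1)\le1$ and $h''\ge c$ on $(-1,1)$. Hence $h(u)\le1-c(1-u^2)$. For $s\ge1$ and $|z|\ge|p|$,

$$|sz-p|^2-s|z-p|^2=(s-1)(s|z|^2-p^2)\ge0,$$

so $\psi(sz)\le\psi(z)/s$ when $|z|=\rho$. These two facts prove (8).

By Cauchy–Schwarz, $|J(x,y)|^2\le\psi(1/x)\psi(1/y)$, and for $xy\ne0$ equality requires $y=\bar x$. Therefore, when $\rho>p_+$, the only zeros of $1-\kappa J$ in the bidisc $|x|,|y|\le1/\rho$ are the points $x=y=1/z$ with $z\in\mathcal Z$.

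### C.2 Diagonal coefficients

**Lemma 11.** *Suppose $\rho>p_+$ and $N$ is holomorphic near this closed bidisc. Then $I_3I_4>0$ on $\mathcal Z$, and*

$$[x^ty^t]\,NU=\frac{\rho^{2t}}{\sqrt t}\Bigg(\sum_{z\in\mathcal Z}\frac{N(1/z,1/z)}{2\kappa\rho\sqrt{\pi I_3(z)I_4(z)}}+o(1)\Bigg).$$

*Proof.* For $z\in\mathcal Z$, the integral $I_3(z)$ has the sign of $z$. The strictly convex function $h$ attains its maximum at $\operatorname{sign}z$. Thus $h'(\operatorname{sign}z)=2\kappa\rho I_4(z)$ is nonzero and also has the sign of $z$.

Termwise integration gives

$$[x^ty^t]\,NU=\frac1\pi\int_{-\pi/2}^{\pi/2}\frac1{2\pi i}\oint r^{2t-1}\,(NU)\Big(\frac{e^{-i\theta}}r,\frac{e^{i\theta}}r\Big)\,dr\,d\theta,$$

where $r$ runs over a large circle. The denominator of $U$ is

$$1-\kappa\int\frac{(1-p)^2\,d\nu}{r^2-2rp\cos\theta+p^2}.$$

By C.1, its only zeros with $|r|\ge\rho$ occur at $\theta=0$, $r=z\in\mathcal Z$. Its $r$-derivative there is $2\kappa I_3(z)\ne0$. Each zero therefore continues to a simple real zero

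$$r_z(\theta)=z\Big(1-\frac{I_4(z)}{2I_3(z)}\theta^2+O(\theta^4)\Big).$$

For $|\theta|\le\theta_0$, with $\theta_0$ small, shrink the circle to a fixed radius below $\rho$, crossing only these poles. For $|\theta|\ge\theta_0$, compactness lets us shrink it to a fixed radius below $\rho$ without crossing a pole. The remaining circles contribute exponentially less than $\rho^{2t}$.

The residue at $r_z(\theta)$ is $r_z(\theta)^{2t}\big(N(1/z,1/z)/(2\kappa zI_3(z))+O(\theta)\big)$. Laplace's method in $\theta$ gives the formula. ∎

### C.3 The four cases

**Case (i).** The support of $\nu$ lies in $(-\rho,\rho)$. Apply Lemma 11 with $N=H$, noting that $H(1/z,1/z)=\rho^2I_2(z)$.

**Case (ii).** Write $H=H_0+(1-\alpha)/((1-x)(1-y))$, where $H_0$ comes from the continuous part of $\nu$. For $|x|\le1/\rho$ we have $|\kappa J(x,1)|\le\sqrt{\kappa\alpha}<1$. Hence

$$\Upsilon=U(x,1)+U(1,y)-U(1,1)$$

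is holomorphic near the bidisc. Decompose

$$HU=NU+\frac{(1-\alpha)\Upsilon}{(1-x)(1-y)},\qquad N=H_0+(1-\alpha)\frac{1-(1-\kappa J)\Upsilon}{(1-x)(1-y)}.$$

The last numerator vanishes at $x=1$ and at $y=1$, so $N$ is holomorphic. At the zeros of $1-\kappa J$ it equals $H$. By Lemma 11, $NU$ contributes $(K+o(1))t^{-1/2}\rho^{2t}$.

The other term contributes

$$(1-\alpha)\Big(U(1,1)-2\sum_{i>t}[x^i]\,U(x,1)\Big),\qquad U(1,1)=\frac1{1-\kappa\alpha}.$$

Since $J(1/z,1)=\xi(z)$, Stieltjes inversion with (4) gives

$$U(1/z,1)-1=\frac{\kappa\xi(z)}{1-\kappa\xi(z)}=\int\frac{d\nu_*(p)}{z-p}.$$

The atom of $\nu_*$ is the pole $\xi=1/\kappa$. It exists when $1/\kappa<\sqrt\alpha$, and then $p_*<1$ because $1/\kappa>\alpha=\xi(1)$. Thus $[x^i]U(x,1)=\int p^{i-1}d\nu_*$ for $i\ge1$, and summing over $i>t$ proves (ii).

**Case (iii).** Here $\kappa\alpha=1$ and $\rho=1>p_+$. By Lemma 11, $H_0U$ contributes $O(t^{-1/2})$.

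Let $p_1,p_2,\dots$ be i.i.d. from the probability measure $\kappa\nu|_{[p_-,p_+]}$. Expanding $U=\sum_k(\kappa J)^k$ shows that the atom of $\nu$ contributes $(1-\alpha)\sum_{k\le t}\mathbb E\,\Phi_k^2$, where

$$\Phi_k=\frac1{2\pi i}\oint_{|z|=2}\frac{z^t}{z-1}\prod_{j=1}^k\frac{1-p_j}{z-p_j}\,dz.$$

The product has $L^2$ norm $(\kappa\psi(z))^{k/2}$. Put $\beta=\kappa I_3(1)$; by (4), $\beta=1/(\eta(1-\alpha))>1$.

Move the contour to $z=\exp(i\theta+s\cos^2(\theta/2))$, with $s=t^{-1/2}$ if $k\beta>t$ and $s=-t^{-1/2}$ otherwise. In the second case we cross the pole at $1$, whose residue is $1$.

On the unit circle, the radial derivative of $\log\psi$ is smooth and even in $\theta$, and equals $-2\beta$ at $\theta=0$. It is therefore $-2\beta+O(\sin^2(\theta/2))$. Taylor's formula and (8) give, on the new contour and for large $t$,

$$\log\kappa\psi(z)\le-c\sin^2\theta-2\beta s\cos^2(\theta/2)+Cs^2.$$

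Also $|z-1|\ge c(|\theta|+|s|)$. Splitting the integral at $|\theta|=\pi/2$, we obtain

$$\big\|\Phi_k-\mathbf 1_{k\beta\le t}\big\|_{L^2}\le C\log t\;e^{-|k\beta-t|/(2\sqrt t)}+C(k+1)^{-1/2}.$$

Hence $\sum_{k\le t}\mathbb E\,\Phi_k^2=t/\beta+O(\sqrt t\log^2t)$, which proves (iii).

**Case (iv).** Here $p_->-1$, $\kappa<1$ and $\kappa\psi(-1)<1$. The convexity argument in C.1 gives $\kappa\psi\le1-c$ on $|z|\ge1$.

In the sector $|\arg(z-1)|\le2\pi/3$ we have $|z-p|\ge c(|z-1|+1-p)$. By dominated convergence, $\psi(z)\to1$ and $J(1/z,1/z')\to1$ as $z,z'\to1$ in this sector.

Let $\Omega$ be the exterior of the convex hull of the point $1$ and the disc $|z|\le1-\varepsilon$. For small $\varepsilon$, these facts and continuity give $\kappa\psi\le1-c$ on $\Omega$. So $U(1/z,1/z')$ is bounded and holomorphic on $\Omega^2$, and tends to $(1-\kappa)^{-1}$ at $(1,1)$. The density of $\nu$ is $O((1-p)^{-1/2})$, so Cauchy–Schwarz gives, for bounded $z,z'\in\Omega$,

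$$|H(1/z,1/z')|\le C|z-1|^{-3/4}|z'-1|^{-3/4}.$$

In each variable, integrate along $\partial\Omega$, passing around $1$ on an arc of radius $1/t$. On this contour $\int|z|^t|z-1|^{-3/4}|dz|=O(t^{-1/4})$, and the part outside any fixed neighbourhood of $1$ is exponentially small. Therefore

$$\mathcal E_t=\frac{[x^ty^t]H}{1-\kappa}+o(t^{-1/2}).$$

Finally, $[x^ty^t]H=\int p^{2t}d\nu\sim\int_0^\infty e^{-2\eta ts}\frac{ds}{\pi\sqrt s}=(2\pi\eta t)^{-1/2}$. ∎

### C.4 The bounds (9)

On $|x|=|y|=1/(\bar\rho(1+1/t))$ we have $|H|\le Ct^2$, and (8) gives $|U|\le Ct$. Cauchy's estimate yields the upper bound.

The lower bound follows from case (i) when it applies. Otherwise $\alpha\le1$ and $\bar\rho=1$. Each coefficient $[x^ty^t]HJ^k$ is the integral of a square, so $\mathcal E_t\ge\int p^{2t}d\nu\ge ct^{-1/2}$. ∎

## D Proofs of (7) and Corollary 4

**The noise threshold.** Put $a=-\xi(-1)$ and $\underline\alpha=\min\{1,\alpha\}$. By (4), $a+\alpha/a=\alpha+1+2\sigma^2$, so $a$ decreases with $\sigma^2$. By (5),

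$$\psi(-1)-\psi(1)=\frac{(a+\underline\alpha)(2a^2+\bar\alpha a-\alpha)}{\alpha-a^2}.$$

Thus $\tau_+>\tau_c$ exactly when $a<a_*:=(\sqrt{\bar\alpha^2+8\alpha}-\bar\alpha)/4$. At $a=a_*$ we have $2\sigma^2=3a_*-\underline\alpha$, which gives (7). Since $a_*<\underline\alpha$, this value of $\sigma^2$ is less than $1$. ∎

**The optimal depth.** For $\tau$ near $\tau_*$, the set $\mathcal Z$ is a single point close to $z_*$. The contours in Lemma 11 can then be chosen independently of $\tau$, so case (i) holds uniformly in $\tau$. Moreover, $K$ is continuous and positive there.

As $\tau\uparrow\tau_*$, the minimum of $\mathcal E_t$ tends to zero. Since $\mathcal E_t\ge\int p^{2t}d\nu>0$, it follows that $t^*\to\infty$. With $s=t\log\rho$,

$$\mathcal E_t\sim K\sqrt{\log\rho}\;s^{-1/2}e^{2s}.$$

The right side diverges as $s\to0$ or $s\to\infty$ and has its unique minimum at $s=1/4$. Hence $t^*\sim1/(4\log\rho)$ and $\mathcal E_{t^*}\sim K\sqrt{e/t^*}$. Differentiating $\kappa\psi(z)=1$ in $\tau$ gives

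$$\log\rho\sim\frac{\alpha(\tau_*-\tau)}{2(1+\sigma^2)|I_3(z_*)|},$$

which completes the proof. ∎
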